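# How Robust Can a Fluke Be? A Sharp √N Law for Dropping Data from Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what a finding has shown when its sign survives the worst-case removal of data. We consider experiments on $N$ units with a binary treatment, assigned independently or by complete randomization, with probabilities bounded away from zero and one. The analysis is any convex-loss regression whose controls span the constant and the assignment probabilities. Let $K$ be the exact minimum number of units whose removal leaves the treatment coefficient no longer identified and positive. Let $M$ be the number of units that treatment affects. We prove that $P(K\ge M+t\sqrt N)\le\Phi(-t)+o(1)$ for each $t>0$, uniformly over all outcomes and any number of controls. The bound is attained in the limit at every constant treatment probability. Thus $K-1.645\sqrt N$ is an asymptotic 95% lower confidence bound on the number of units affected and, for a difference in means, on the number helped. For independent assignment we also give an explicit finite-sample bound. The results concern the exact count, and can fail for its influence-function approximation.

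## 1 Introduction

A robustness check is informative to the extent that false findings tend to fail it. Broderick, Giordano and Meager (2020), henceforth BGM, propose to check a finding by counting the observations that must be dropped to overturn it. They show that the count can be very small even when standard errors are tight, and they leave to judgment how large it ought to be. We ask the converse question. If the treatment does nothing, how large can the count be by luck? If the count is large, what has been learned?

One might expect the answer to depend on many things. The count is a minimum over combinatorially many refits. With heavy-tailed outcomes or many controls, deleting one observation can change every residual, so the refits need not resemble each other. Unequal allocation also gives treated and control units very different influence.

We find that the worst case depends on none of this. Consider a randomized experiment with treatment probabilities bounded away from zero and one, analyzed by a convex-loss regression that controls for a constant and for those probabilities. Let $K$ be the number of deletions needed to overturn a positive treatment coefficient, and let $M$ be the number of units with a nonzero effect. Under independent assignment or complete randomization, for each $t>0$,

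$$P\big(K\ge M+t\sqrt N\big)\le \Phi(-t)+o(1), \tag{1.1}$$

where $\Phi$ is the standard normal distribution function. The error term does not involve the outcomes, the controls or the loss. No moment, leverage or dimension condition is needed. For every constant treatment probability, a difference in means attains the bound in the limit.

The result has two readings. With $M=0$, it turns the robustness count into a test statistic that needs no standard error: $K/\sqrt N$ can be referred to a normal table. For general $M$, it gives the count a causal meaning. BGM worry that a positive average may conceal a gain to a single person. Equation (1.1) says that each required deletion beyond $1.645\sqrt N$ accounts for one more person whom the treatment affected.

Earlier distribution theory for data dropping addresses other questions under stronger conditions. Fisher et al. (2023) study the convergence of the linearized metric. Azar et al. (2025) bound the exact effect of deletions on ordinary least squares (OLS) for i.i.d. sub-Gaussian data. Konrad and Kuschnig (2026a) study extreme-value limits for maximal influence. Konrad and Kuschnig (2026b) give confidence intervals for a nonvanishing population deletion fraction, under i.i.d. sampling and with the control adjustments held fixed. Ke and Avella Medina (2026) develop inference for a related count based on replacing observations. To our knowledge, the worst-case null distribution of the exact deletion count has not been determined before. Confidence bounds on the number of affected units are known from randomization tests with specially chosen statistics (Rosenbaum, 2001; Caughey et al., 2023). Ours comes from the regression the analyst already ran.

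The scale $\sqrt N$ is familiar from concentration of measure. Bar-Joseph and Ben-Or (1998) show that hiding $O(\sqrt{N\log N})$ independent inputs can force any binary rule toward *some* outcome, but their argument does not say which. When treatment is assigned by a fair coin, symmetry settles the direction, and we show that (1.1) follows quickly from a theorem of Kleitman (1966). With unequal probabilities that symmetry is lost, and (1.1) is false even for the unbiased Horvitz–Thompson estimator. Our main work is to prove it for regression with the same constant.

Section 2 defines the count and reduces the problem to one about half-spaces. Section 3 gives the results and their limits. Section 4 draws implications for applied work, and Section 5 concludes. The longer proofs are in the appendices.

## 2 The metric in a randomized experiment

Unit $n$ has fixed potential outcomes $y_n(0),y_n(1)$ and a fixed vector of controls $x_n$, the $n$th row of a matrix $X$. It receives treatment $Z_n\in\{0,1\}$ with probability $p_n=1-q_n$, and we observe $Y_n=y_n(Z_n)$. All probabilities refer to $Z=(Z_1,\dots,Z_N)$. Write $\vec p=(p_1,\dots,p_N)$, and count the units affected and the units helped by

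$$M=\#\{n:y_n(1)\ne y_n(0)\},\qquad M_+=\#\{n:y_n(1)>y_n(0)\}.$$

**Assumption 1.** For a fixed $p_0\in(0,1/2]$, every $p_n$ lies in $[p_0,1-p_0]$. Either the $Z_n$ are independent, or the treated set is uniform among sets of a fixed size (complete randomization).

**Assumption 2.** The column space of $X$ contains $\vec 1$ and $\vec p$.

Assumption 2 requires only an intercept when the $p_n$ are equal, and only stratum indicators when they vary by stratum. The matrix $X$ may have any number of further columns.

### 2.1 The exact count

After dropping a set $S$ of units, the analyst minimizes

$$\mathcal L_S(\beta,\gamma)=\sum_{n\notin S}L_n\big(Y_n,\ \beta Z_n+x_n^T\gamma\big),$$

where each $L_n(y,\cdot)$ is a finite convex function. This covers ordinary and weighted least squares, as well as logit, probit, Poisson, Huber and quantile regression.

**Definition 1.** The fit without $S$ is *positive* if $\mathcal L_S(\beta,\gamma)<\inf_{\gamma'}\mathcal L_S(0,\gamma')$ for some $\beta>0$ and some $\gamma$. The *overturning count* is

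$$K=\min\{|S|:\text{the fit without }S\text{ is not positive}\}.$$

When the minimizer is unique, a positive fit means $\hat\beta>0$. For OLS it means that $\hat\beta$ is identified and positive. So $K/N$ is BGM's exact Perturbation-Inducing Proportion for the sign, with zero or unidentified coefficients counted as overturned. Negative findings are handled by replacing $L_n(y,u)$ with $L_n(y,-u)$.

### 2.2 Robustness as an intersection of half-spaces

For OLS, the treatment coefficient has the sign of $\langle e,Z\rangle$, where $e$ is the residual from regressing the retained outcomes on the retained controls. Once the affected units are dropped, this residual does not depend on $Z$. We use only the following properties of it.

**Definition 2.** A *$k$-family* consists of one nonrandom unit vector $e^S\in\mathbb R^N$ for each set $S$ with $|S|<k$, such that $e^S$ vanishes on $S$ and is orthogonal to $\vec 1$ and $\vec p$.

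**Lemma 1.** *Let Assumption 2 hold, let $k>0$, and suppose that $A=\{z:K(z)\ge M+k\}$ is nonempty. Then there is a $k$-family with $\langle e^S,z\rangle>0$ for all $z\in A$ and all $|S|<k$. For OLS whose only controls are stratum indicators, including the difference in means, the same holds with $M_+$ in place of $M$.*

*Proof.* Fix $S$ with $|S|<k$, and let $T$ be the set of unaffected units outside $S$. For every $z\in A$, the fit on $T$ is positive. Let $\mathcal V$ be the column space of $X$, and define

$$G(u)=\sum_{n\in T}L_n(y_n(0),u_n),\qquad \mathcal C=\{u\in\mathbb R^N:G(u)<\inf_{\mathcal V}G\}.$$

For each $z\in A$ there are $\beta>0$ and $v\in\mathcal V$ with $\beta z+v\in\mathcal C$. So $\mathcal C$ is nonempty, open, convex and disjoint from $\mathcal V$. By separation, some unit vector $e^S\perp\mathcal V$ has $\langle e^S,u\rangle>0$ on $\mathcal C$. It follows that $\langle e^S,z\rangle>0$ on $A$. Membership in $\mathcal C$ does not restrict coordinates outside $T$, so $e^S$ vanishes there.

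For the last claim, let $T$ be the set of units outside $S$ that are not helped. Let $\bar z_n$ be the mean of $z$ over the units of $T$ in the stratum of $n$. A positive fit means $\sum_{n\in T}(z_n-\bar z_n)y_n(z_n)>0$. Treated units have nonnegative coefficients in this sum, so replacing $y_n(z_n)$ by $y_n(0)$ keeps it positive. Take $e^S$ proportional to $y(0)$, restricted to $T$ and centered within strata. ∎

Vectors belonging to different sets $S$ may be entirely unrelated. The only constraint linking the family to deletion is that $e^S$ cannot see the assignments in $S$.

## 3 Theory and interpretation

### 3.1 The sharp Gaussian bound

Appendix A proves the following lemma, which is the main technical result.

**Lemma 2.** *Fix $t>0$. There is a sequence $r_N\to0$, depending only on $p_0$ and $t$, such that under Assumption 1 every $t\sqrt N$-family satisfies*

$$P\big(\langle e^S,Z\rangle\ge0\text{ for all }|S|<t\sqrt N\big)\le\Phi(-t)+r_N .$$

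**Theorem 1.** *Under Assumptions 1 and 2, for each $t>0$,*

$$P\big(K\ge M+t\sqrt N\big)\le\Phi(-t)+r_N,$$

*where $r_N\to0$ depends only on $p_0$ and $t$.*

*Proof.* Combine Lemmas 1 and 2. ∎

The theorem does not rely on making the regression singular. Suppose that $M=0$, that the estimator is OLS, and that the controls never fit the outcome exactly after fewer than $t\sqrt N$ deletions. The normalized residuals then form a $t\sqrt N$-family. Because Lemma 2 allows equality, the same bound holds even if overturning requires an identified and strictly negative coefficient.

Appendix B shows that neither $M$ nor $t\sqrt N$ can be reduced.

**Theorem 2.** *Fix $p\in(0,1)$ and nonnegative integers $M_N=o(N)$. Assign treatment independently with probability $p$, or completely at random with $\lfloor pN\rfloor$ units treated. There are potential outcomes with $M=M_+=M_N$ for which the difference in means satisfies $P(K\ge M+t\sqrt N)\to\Phi(-t)$ for every $t>0$.*

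A simple case suggests why $p$ drops out. Take a binary outcome with a share $\pi$ of successes and no effect. The two kinds of observation that support a positive estimate are treated successes and control failures. Their influence function values are $(1-\pi)/p$ and $\pi/q$, and the product of these is the variance of the influence function. So one of them is always at least one standard deviation. Both equal one standard deviation when $\pi=q$, which is the extremal case.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and fix $t>0$.*

*(a) With probability at least $\Phi(t)-r_N$, more than $K-t\sqrt N$ units are affected.*

*(b) For OLS whose only controls are stratum indicators, with probability at least $\Phi(t)-r_N$, more than $K-t\sqrt N$ units are helped.*

*(c) For OLS with a constant effect $\beta$, the interval spanned by the estimates obtained by dropping fewer than $t\sqrt N$ units contains $\beta$ with probability at least $1-2\Phi(-t)-2r_N$. The interval is taken to be $\mathbb R$ if some refit is unidentified.*

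*Proof.* Part (a) restates Theorem 1, and (b) uses the last claim of Lemma 1. For (c), apply Theorem 1 to the outcomes $\pm(Y_n-\beta Z_n)$, for which $M=0$. ∎

BGM contrast the range of estimates reachable by deletion with the usual confidence interval. Part (c) shows that, for a constant effect, the exact range at deletion fraction $1.96/\sqrt N$ is itself an asymptotically valid 95% interval.

### 3.2 Finite-sample bounds

Explicit bounds follow from a geometric fact proved in Appendix C. The convex hull of any likely set of assignments contains a point that agrees exactly with a prescribed vector in almost every coordinate. Let $C_0=1+(1-p_0)^3/p_0^2$.

**Lemma 3.** *Let Assumption 1 hold with independent assignment. Let $0<\lambda\le p_0/4$ and $s_n=p_n+\lambda(p_n-\tfrac12)$. The convex hull of every nonempty $A\subseteq\{0,1\}^N$ contains a point $\xi$ with*

$$\log(1+\lambda)\cdot\#\{n:\xi_n\ne s_n\}\ \le\ \log\frac1{P(Z\in A)}+\frac N2\big(\lambda^2+(C_0-1)\lambda^3\big).$$

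**Theorem 3.** *Let Assumptions 1 and 2 hold with independent assignment, and let $k$ be a positive integer.*

*(a) If $k\le p_0N/4$, then*

$$P(K\ge M+k)\le\exp\Big\{-\frac{k^2}{2N}\Big(1-\frac{C_0k}{N}\Big)\Big\}.$$

*(b) If every $p_n=1/2$, $k\le N$ and $N-k$ is even, then*

$$P(K\ge M+k)\le P\big(\mathrm{Bin}(N,\tfrac12)\ge (N+k)/2\big).$$

*In the setting of Corollary 1(b), both bounds hold with $M_+$ in place of $M$.*

*Proof.* We may assume that the event is nonempty. Take $A$ and the $k$-family from Lemma 1.

For (a), apply Lemma 3 with $\lambda=k/N$, and put $S=\{n:\xi_n\ne s_n\}$. Suppose that $|S|<k$. Then $\langle e^S,\xi\rangle>0$ by convexity. But $\langle e^S,\xi\rangle=\langle e^S,s\rangle=0$, because $s$ is a linear combination of $\vec1$ and $\vec p$. Hence $|S|\ge k$, and the bound follows from $\log(1+\lambda)\ge\lambda-\lambda^2/2$.

For (b), let $S$ be the set of coordinates on which $z,z'\in A$ agree. If $|S|<k$, then $0<\langle e^S,z+z'\rangle=\langle e^S,\vec1\rangle=0$, which is impossible. So $A$ has Hamming diameter at most $N-k$. Kleitman (1966) proved that a subset of $\{0,1\}^N$ of diameter at most $2r<N$ has at most $\sum_{i\le r}\binom Ni$ elements. Take $r=(N-k)/2$. ∎

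Part (b) uses Kleitman's theorem much as it is used in discrepancy theory (Spencer, 1985).

### 3.3 Where caution is needed

**The approximate count cannot replace the exact one.** Take a difference in means with no effect, in which unit 1 has outcome one and all others have outcome zero. Then $K\le1$. Let $n_1,n_0$ be the arm sizes. When unit 1 is treated, $\hat\beta=1/n_1$, and the only positive influence score is $(1-1/n_1)/n_1<\hat\beta$. So, with probability tending to the treatment probability, BGM's linear approximation finds no overturning set of any size.

Our results therefore need a lower bound on $K$. For OLS, such bounds are supplied by the auditing methods of Moitra and Rohatgi (2023), Freund and Hopkins (2023), and Rubinstein and Hopkins (2025). For a difference in means, a small correction to the linear approximation suffices. Dropping $j<n_a$ units from an arm of size $n_a$ changes its mean by exactly the linearized change divided by $1-j/n_a$. So if $\hat\beta>0$ and $k<\min(n_0,n_1)$, then $K>k$ whenever the largest linearized decrease from at most $k$ deletions is below $(1-k/\min(n_0,n_1))\hat\beta$.

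**The regression structure matters.** With constant $p$, the Horvitz–Thompson estimator has the sign of $\sum_n(Z_n-p)Y_n$. If every outcome is $-1$, one deletion lowers this sum by at most $p$. Its overturning count is then at least $(pN-\sum_nZ_n)/p$, a variable with standard deviation $\sqrt{Nq/p}$. At $p=0.1$ this is three times the scale in Theorem 1.

**The unit dropped must be the unit randomized.** Under cluster assignment, the results hold with $N$, $M$ and $K$ all counting clusters. To see this, sum each $e^S$ within clusters and renormalize.

**A small count is not evidence of no effect.** The threshold protects against the worst outcomes, and can be very conservative for a given dataset.

## 4 Implications for applied work

The natural benchmark for the deletion fraction is a multiple of $1/\sqrt N$, so a fixed rule such as "survives dropping 1% of the data" means different things at different sample sizes. Table 1 evaluates our bounds. By the Gaussian approximation, the 1% rule reaches a one-sided 5% level only at about $N=27{,}000$.

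**Table 1.** One-sided 5% thresholds for $K$, and the approximate worst-case chance that a treatment with no effect gives a positive estimate with $K\ge0.01N$.

| $N$ | Threshold from Theorem 1, ignoring $r_N$ | Threshold from Theorem 3(a), $p_0=1/3$ | $\Phi(-0.01\sqrt N)$ |
|---|---|---|---|
| 1,000 | 53 (5.3%) | outside its range | 0.38 |
| 10,000 | 165 (1.65%) | 258 | 0.16 |
| 100,000 | 521 (0.52%) | 786 | 0.0008 |

BGM's applications give a sense of scale, although most are cluster-randomized, so the comparison is only illustrative. Their seven microcredit profit estimates change sign after at most 16 deletions, while $1.645\sqrt N$ exceeds 50 in every study. Their seven Oregon Medicaid intention-to-treat estimates are all conventionally significant. Six of them change sign after at most 198 deletions, against benchmarks of about 240 to 250. Passing the calibrated check can thus be much harder than passing a $t$-test.

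## 5 Conclusion

Statistical significance does not imply robustness to dropping data. In the randomized designs studied here, a converse holds: a sign that is robust at scale $\sqrt N$ is significant against the hypothesis that no unit is affected. The sharp constant is the same for every constant allocation, and no choice of outcomes or additional controls increases it. Robustness beyond that scale bounds the number of people whom the treatment affected.

We have not determined the best rate for $r_N$, or the exact finite-sample worst case under unequal allocation. We also do not know whether the bound on the number of units helped extends to general controls.

## Appendix A Proof of the Gaussian bound

We use the Berry–Esseen theorem in the following form. Suppose that independent summands each lie within $b$ of their means and have total variance $\sigma^2$. Then the distribution function of the standardized sum is within $Cb/\sigma$ of $\Phi$, for an absolute constant $C$.

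### A.1 Independent assignment

We prove slightly more than Lemma 2. Fix any nonnegative sequence $\varepsilon_N\to0$, and let

$$A=\{z:\langle e^S,z\rangle\ge-\varepsilon_N\text{ for all }|S|<t\sqrt N\}.$$

We claim that $P(Z\in A)\le\Phi(-t)+o(1)$, uniformly over $\vec p$ and over families.

If not, there are $\delta>0$ and a sequence of instances with $N\to\infty$ along which $P(Z\in A)\ge\Phi(-t)+3\delta$. Fix $t'\in(0,t)$ with $\Phi(-t')\le\Phi(-t)+\delta$, and put

$$\lambda=t'/\sqrt N,\qquad s_n=p_n+\lambda(p_n-q_n)/2 .$$

Every $e^S$ is orthogonal to $s$. Below, $N$ is large and all constants depend only on $p_0,t,t',\delta$.

The proof has three steps. We find a distribution on $A$ whose mean is near $s$. We then delete units at random so that the mean on the retained units becomes almost exactly $s$. Finally we show that such a distribution cannot lie in all the half-spaces.

**Step 1: a distribution on $A$ with mean near $s$.** Let $c$ lie in the box $\mathcal B=\prod_n[-1/p_n,\,1/q_n]$. Write

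$$W_c=\langle c,Z-s\rangle,\qquad \sigma^2=\operatorname{Var}W_c,\qquad u=\sum_nc_n(p_n-q_n).$$

Then $EW_c=-\lambda u/2$. Expanding $(1+p_nc_n)(1-q_nc_n)\ge0$ and summing, as in Bhatia and Davis (2000), gives $\sigma^2\le N+u$. Hence

$$t'\sqrt N-EW_c=\lambda(N+u/2)\ \ge\ \lambda(N+\sigma^2)/2\ \ge\ \max\{t'\sigma,\ t'\sqrt N/2\}.$$

This inequality is the reason for shifting $\vec p$ to $s$. Apply Berry–Esseen with $b=1/p_0$ if $\sigma\ge N^{1/4}$, and Chebyshev's inequality otherwise. Uniformly in $c$, we get

$$P(W_c>t'\sqrt N)\le\Phi(-t')+\delta,\qquad\text{so}\qquad P(Z\in A,\ W_c\le t'\sqrt N)\ge\delta .$$

Let $\mathcal F$ be the compact convex set of functions $F$ on the cube with $0\le F\le 1_A/\delta$ and $EF(Z)=1$. For each $c\in\mathcal B$, the normalized indicator of the last event is a member of $\mathcal F$ with $E[FW_c]\le t'\sqrt N$. By the minimax theorem, a single $F\in\mathcal F$ satisfies this inequality for all $c\in\mathcal B$.

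Put $m_n=E[FZ_n]$. Maximizing $\langle c,m-s\rangle$ over $\mathcal B$ gives

$$\sum_nb_n\le t'\sqrt N,\qquad\text{where}\quad b_n=\frac{(m_n-s_n)_+}{q_n}+\frac{(s_n-m_n)_+}{p_n}. \tag{A.1}$$

Expand $F=\sum_J\hat F_J\prod_{n\in J}\chi_n$ in the standard orthonormal basis (O'Donnell, 2014, Chapter 8), where $\chi_n=(Z_n-p_n)/\sigma_n$ and $\sigma_n^2=p_nq_n$. Then $\hat F_\emptyset=1$ and $\sum_J\hat F_J^2=EF^2\le1/\delta$. Set $d_n=m_n-p_n=\sigma_n\hat F_{\{n\}}$. Since $\|s-\vec p\|_2\le t'/2$ and $|m_n-s_n|\le b_n\le|m_n-s_n|/p_0$,

$$\|d\|_2=O(1),\qquad\|m-s\|_2=O(1),\qquad\|b\|_2=O(1). \tag{A.2}$$

**Step 2: random deletion.** Let $\eta=N^{-1/5}$ and $H=\{n:b_n>\eta\}$. By (A.2), $|H|=O(N^{2/5})$. Define deletion indicators $D_n$, with the pairs $(Z_n,D_n)$ independent across $n$, as follows.

- If $n\in H$, always delete.
- If $n\notin H$ and $m_n\ge s_n$, delete with probability $b_n/p_n$ when $Z_n=1$, and never when $Z_n=0$.
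- If $n\notin H$ and $m_n<s_n$, delete with probability $b_n/q_n$ when $Z_n=0$, and never when $Z_n=1$.

For $n\notin H$, we have $ED_n=b_n$ and $\operatorname{Cov}(D_n,Z_n)=m_n-s_n$. Therefore

$$p_n':=P(Z_n=1\mid D_n=0)=p_n-\frac{m_n-s_n}{1-b_n}=p_n+O(\eta). \tag{A.3}$$

Let $\omega_n=E[\chi_n\mid D_n]$. These variables are independent with mean zero. If $D_n$ is constant, then $\omega_n=0$. Otherwise $E\omega_n^2=\operatorname{Corr}(Z_n,D_n)^2\le\rho:=2\eta/p_0$. So the products $\omega_J=\prod_{n\in J}\omega_n$ are orthogonal, with $E\omega_J^2\le\rho^{|J|}$.

Define

$$h=E[F\mid D]=\sum_J\hat F_J\omega_J,\qquad R_n=\sum_{J\ni n,\ |J|\ge2}\hat F_J\,\omega_{J\setminus\{n\}} .$$

Once $\rho\le1/2$,

$$E(h-1)^2\le\frac\rho\delta,\qquad\sum_nER_n^2\le\sum_{|J|\ge2}|J|\rho^{|J|-1}\hat F_J^2\le\frac{2\rho}\delta. \tag{A.4}$$

Now put $g_n=1\{D_n=0\}\,E[F\cdot(Z_n-s_n)\mid D]$. Given $D$, the $Z_n$ are independent. So on $\{D_n=0\}$,

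$$g_n=h\,(p_n'-s_n)+\operatorname{Cov}(F,Z_n\mid D)=h\,(p'_n-s_n)+\kappa_n(d_n+\sigma_nR_n),$$

where $\kappa_n=p_n'(1-p_n')/\sigma_n^2=1+O(\eta)$. Substituting (A.3), the leading terms cancel:

$$g_n=d_n(\kappa_n-h)-h\,(m_n-s_n)\frac{b_n}{1-b_n}+\kappa_n\sigma_nR_n .$$

By (A.2), (A.4) and $0\le h\le1/\delta$, we obtain $E\|g\|_2^2=O(\eta)$.

By (A.1), the number deleted has mean at most $t'\sqrt N+O(N^{2/5})$ and variance at most $t'\sqrt N$. Chebyshev's and Markov's inequalities now give a value of $D$, of positive probability, whose deleted set $S_0$ satisfies

$$|S_0|\le\tfrac12(t+t')\sqrt N,\qquad h\ge\tfrac12,\qquad\|g\|_2\le\eta^{1/4}.$$

Let $P'$ be the law of $Z$ given this value of $D$, and let $Q$ have density $F/h$ with respect to $P'$. These laws have three properties.

1. $P'$ is a product law whose coordinates outside $S_0$ have means in $[p_0/2,\,1-p_0/2]$.
2. $Q$ is supported on $A$, and $Q\le(2/\delta)P'$.
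3. $|E_Q\langle e,Z-s\rangle|\le2\eta^{1/4}$ for every unit vector $e$ that vanishes on $S_0$.

**Step 3: too many thin slabs.** Let $S\supseteq S_0$ with $|S|<t\sqrt N$, and put $V=\langle e^S,Z\rangle=\langle e^S,Z-s\rangle$. Define $w>0$ by $w^2=2\eta^{1/4}+2\varepsilon_N$, so that $w\to0$. On $A$ we have $|V|\le V+2\varepsilon_N$. Properties 2 and 3 give $E_Q|V|\le w^2$, and hence

$$Q(|V|>w)\le w. \tag{A.5}$$

By property 2, $P'(|V|\le w)\ge\delta(1-w)/2$. By property 1 and Berry–Esseen, $P'(|V|\le w)\le C_1(w+\|e^S\|_\infty)$, where $C_1$ depends only on $p_0$. So, for large $N$, every such $e^S$ has a coordinate of magnitude at least $a:=\delta/(4C_1)$.

Fix an integer $I$ with $(1-p_0/2)^I<\delta/4$. For $i=1,\dots,I$, let $n_i$ index a coordinate of $e^{S_{i-1}}$ of largest magnitude, and set

$$S_i=S_{i-1}\cup\{n_i\},\qquad V_i=\langle e^{S_{i-1}},Z\rangle .$$

For large $N$, all these sets have fewer than $t\sqrt N$ elements, and $a>2w$.

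The variable $V_i$ does not depend on $Z_{n_1},\dots,Z_{n_{i-1}}$, and flipping $Z_{n_i}$ changes it by more than $2w$. Condition on the coordinates other than $n_1,\dots,n_I$, and reveal $Z_{n_I},\dots,Z_{n_1}$ in that order. When $Z_{n_i}$ is revealed, at most one of its two values gives $|V_i|\le w$. Therefore

$$P'(|V_i|\le w\text{ for all }i)\le(1-p_0/2)^I<\delta/4.$$

By (A.5), the same event has $Q$-probability at least $1-Iw\ge1/2$. Property 2 then gives it $P'$-probability at least $\delta/4$. This contradiction proves the claim. ∎

### A.2 Complete randomization

Suppose that exactly $n_1=pN$ units are treated. Draw $Z$ with independent $\mathrm{Bernoulli}(p)$ coordinates, and let $B=\sum_nZ_n$ and $r=|B-n_1|$. If $B\ge n_1$, switch off $r$ uniformly chosen treated units. Otherwise, switch on $r$ uniformly chosen controls. By symmetry, the resulting vector $Z^\circ$ is completely randomized.

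Let $\theta=r/B$ in the first case and $\theta=r/(N-B)$ in the second. For any unit vector $e\perp\vec1$, the formulas for sampling without replacement give

$$E[\langle e,Z^\circ\rangle\mid Z]=(1-\theta)\langle e,Z\rangle,\qquad\operatorname{Var}(\langle e,Z^\circ\rangle\mid Z)\le\theta .$$

With probability tending to one, $r\le N^{2/3}$, and then $\theta\le N^{-1/3}/p_0\le1/2$.

Define $A$ as in Section A.1 with $\varepsilon_N=N^{-1/9}$. If $Z\notin A$, some $S$ determined by $Z$ has $\langle e^S,Z\rangle<-\varepsilon_N$. If also $r\le N^{2/3}$, Chebyshev's inequality gives

$$P(\langle e^S,Z^\circ\rangle\ge0\mid Z)\le4\theta/\varepsilon_N^2=O(N^{-1/9}).$$

Hence $P(\langle e^S,Z^\circ\rangle\ge0\text{ for all }S)\le P(Z\in A)+o(1)\le\Phi(-t)+o(1)$, uniformly. This completes the proof of Lemma 2. ∎

## Appendix B Proof of sharpness

Give $M_N$ units the outcomes $y(1)=N+1$ and $y(0)=-(N+1)$. The other $N'=N-M_N$ units are unaffected. Of these, $\lfloor qN'\rfloor$ have outcome one and the rest have outcome zero, where $q=1-p$.

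Among the unaffected units, let $a,b$ count the treated ones and zeros, and let $c,d$ count the control ones and zeros. The difference in means on these units is positive exactly when $ad-bc>0$. Each deletion lowers $ad-bc$ by at most the initial value of $\max(a,d)$. So the overturning count $K'$ of the unaffected subsample satisfies

$$K'\ge\frac{ad-bc}{\max(a,d)} .$$

In either design, $(a+b)/N\to p$ in probability, and $a$ is hypergeometric given $a+b$. Moreover,

$$ad-bc=N'\big(a-E[a\mid a+b]\big),$$

and the conditional variance of $a$ is asymptotic to $p^2q^2N$. By the hypergeometric central limit theorem, $(ad-bc)/(pqN^{3/2})$ converges in distribution to a standard normal. Also $\max(a,d)/(pqN)\to1$ in probability. Thus $\liminf P(K'\ge t\sqrt N)\ge\Phi(-t)$.

Any subsample that has both arms nonempty and contains an affected unit has a positive difference in means. An overturning set must therefore either empty an arm, or remove every affected unit and overturn the remainder. This gives $K\ge\min\{n_0,n_1,M_N+K'\}$. Both arm sizes are of order $N$, so $\liminf P(K\ge M_N+t\sqrt N)\ge\Phi(-t)$. Theorem 1 gives the matching upper bound. ∎

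## Appendix C Proof of the convex hull lemma

The proof is an induction over coordinates in the tradition of Talagrand (1995), with entropy accounting suggested by Marton (1986). Write $\mu$ for the law of $Z$ or of its first coordinates, and put

$$\ell=\log(1+\lambda),\qquad\psi=\tfrac12\big(\lambda^2+(C_0-1)\lambda^3\big).$$

We prove a statement about several sets at once. Lemma 3 is the case of one set.

**Claim.** *For finitely many nonempty sets $A_j\subseteq\{0,1\}^N$ and positive weights $w_j$ summing to one, some $\xi\in\sum_jw_j\operatorname{conv}(A_j)$ satisfies*

$$\ell\cdot\#\{n:\xi_n\ne s_n\}\le\sum_jw_j\log\frac1{\mu(A_j)}+N\psi .$$

The case $N=0$ is trivial. For the inductive step, write $p,q,s$ for the parameters of the last coordinate. The bound $\lambda\le p_0/4$ gives

$$s\ge\tfrac78p,\qquad\tfrac78q\le1-s\le\tfrac98q,\qquad\lambda\le\tfrac12pq. \tag{C.1}$$

**Reduction to one coordinate.** Let $A_j^1$ and $A_j^0$ be the sections of $A_j$ at $z_N=1$ and $z_N=0$. Define $u_j,v_j\in[-\infty,\infty)$ by $\mu(A_j^1)=e^{u_j}\mu(A_j)$ and $\mu(A_j^0)=e^{v_j}\mu(A_j)$. Then $pe^{u_j}+qe^{v_j}=1$, so $\max(u_j,v_j)\ge0$. For numbers $g_j\in[0,1]$, let

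$$\Gamma(g)=\sum_jw_j\big(g_ju_j+(1-g_j)v_j\big),$$

with the convention $0\cdot(-\infty)=0$.

If $\Gamma(g)$ is finite, apply the inductive hypothesis to the sections, with weights $w_jg_j$ and $w_j(1-g_j)$, omitting zero weights. Restoring the last coordinate gives $\xi\in\sum_jw_j\operatorname{conv}(A_j)$ with $\xi_N=\sum_jw_jg_j$ and

$$\ell\cdot\#\{n<N:\xi_n\ne s_n\}\le\sum_jw_j\log\frac1{\mu(A_j)}-\Gamma(g)+(N-1)\psi .$$

If some $g$ has $\Gamma(g)\ge\ell$, this pays for a mismatch in the last coordinate and we are done. So assume that

$$\sum_jw_j\max(u_j,v_j)<\ell. \tag{C.2}$$

It now suffices to find $g$ with $\sum_jw_jg_j=s$ and $\Gamma(g)\ge-\psi$.

**Choice of $g$.** Indices with $v_j=-\infty$ have $u_j=\log(1/p)\ge q$. By (C.1) and (C.2), their total weight is less than $\lambda/q<s$. Likewise, indices with $u_j=-\infty$ have total weight less than $1-s$.

Set $g_j=1$ in decreasing order of $u_j-v_j$ until the weight reaches $s$, using a fraction at the last index, and set the remaining $g_j$ to zero. The value $\tau$ of $u_j-v_j$ at that last index is finite, and

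$$\Gamma(g)=\tau s+\sum_jw_j\max(u_j-\tau,\ v_j).$$

Exchanging the labels 0 and 1 sends $(p,s,\tau)$ to $(q,1-s,-\tau)$ and preserves the formula for $s$. So we may assume $\tau\ge0$. If $\tau=0$, then $\Gamma(g)\ge0$. Suppose that $\tau>0$.

Let $\Lambda(u)=-\log\big((1-pe^u)/q\big)$ on $[0,\log(1/p))$. This function is convex and increases from $0$ to $\infty$. Let $U>0$ solve $U+\Lambda(U)=\tau$. We have

$$\max(u_j-\tau,v_j)\ge-\Lambda(U)\min\{1,(u_j)_+/U\}.$$

Indeed, if $u_j\le0$, then $v_j\ge0$. If $0\le u_j\le U$, then $v_j=-\Lambda(u_j)\ge-\Lambda(U)u_j/U$ by convexity. If $u_j\ge U$, then $u_j-\tau\ge-\Lambda(U)$. Together with (C.2), this yields

$$-\Gamma(g)\le f(U):=\Lambda(U)\min\{1,\ell/U\}-s\big(U+\Lambda(U)\big).$$

**The maximum of $f$.** We show that $f\le\max\{0,f(\ell)\}$. On $[0,\ell]$, the function $f$ is convex with $f(0)=0$. For $U\ge\ell/s$, it is negative. It remains to show that $f$ is nonincreasing on $[\ell,\ell/s]$.

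On that interval $U\le8\lambda/(7p)\le2/7$, so $e^U-1\le7U/5$. Thus $\pi=pe^U$ satisfies $\pi-p\le8\lambda/5$, which gives $\pi\le7p/5$ and $1-\pi\ge3q/5$. We have $1+\Lambda'(U)=1/(1-\pi)$, and $\Lambda''(U)=\pi/(1-\pi)^2$ is increasing. Hence

$$\Big(\frac{\Lambda(U)}U\Big)'=\frac1{U^2}\int_0^Uu\,\Lambda''(u)\,du\le\frac{\Lambda''(U)}2,
\qquad
f'(U)\le\frac{\ell\pi-2s(1-\pi)}{2(1-\pi)^2}.$$

The last numerator is negative, because $\ell\pi\le7pq/20$ and $2s(1-\pi)\ge21pq/20$.

**The value $f(\ell)$.** Put $a=p\lambda/q\le1/4$. Then $\Lambda(\ell)=-\log(1-a)\le a+a^2/2+4a^3/9$, and $\ell\ge\lambda-\lambda^2/2$. Direct expansion with $s=p+\lambda(p-q)/2$ gives

$$(1-s)\Big(a+\frac{a^2}2\Big)-s\Big(\lambda-\frac{\lambda^2}2\Big)=\frac{\lambda^2}2-\frac{\lambda^3(p-q)^2}{4q^2}\le\frac{\lambda^2}2 .$$

Using (C.1) for the cubic term,

$$f(\ell)=(1-s)\Lambda(\ell)-s\ell\le\frac{\lambda^2}2+\frac{p^3\lambda^3}{2q^2}\le\psi .$$

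So $\Gamma(g)\ge-\psi$, which completes the induction. ∎
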